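# Recommending Items in Pervasive Scenarios: Optimal Convergence by Relaying

Claude

*Autonomous unpublished manuscript*

**Abstract** We study decentralized recommendation with passive smart tags, which exchange information only through the users who visit them. In the model of Becchetti, Colesanti, Marchetti-Spaccamela and Vitaletti, with users arriving one at a time, we give a protocol by which every tag estimates the relative weights of all $n$ items of its cluster. It stores $O(n)$ numbers per tag and uses no clock. For every weight vector and every sequence of user preferences, its error exponent is locally minimax optimal, up to a universal constant, among protocols that communicate only through the tags of the cluster. For Zipf weights $1/s$, unit preferences and failure probability $1/(4n)$, the number of users needed for relative error $\epsilon$ falls from $O(\epsilon^{-2}n^2\log n)$ to the optimal $\Theta(\epsilon^{-2}n\log n)$. We also treat a single pair of items. With time stamps, equal preferences and constant failure probability, our bounds for a pair match up to a factor $O(D\log n)$, where $D-1$ is the expected session length.

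**Keywords** Decentralized recommendations; Stigmergy; Gossip; Sample complexity

## 1 Introduction

A passive tag attached to an item can hold a small summary of past customer behavior. A customer's phone can read this summary, use it to recommend other items, and update it. Tags cannot contact one another, so whatever a tag learns about other items must be brought to it by customers. We ask how many customers are needed before the summaries become reliable.

Becchetti, Colesanti, Marchetti-Spaccamela and Vitaletti [1] proposed a model for this question. User $j$ selects item $i$ of a cluster with probability $p_jw_i$, and tends to visit popular items first. Their main theorem shows that, after $m$ users, tag $r$ estimates the score $f(w_i)=w_i^2\sum_{j\le m}p_j^2$ with relative error $O(\epsilon)$ and probability $1-\delta$, provided that

$$\sum_{j\le m}p_j^2\ \ge\ \frac{3}{\epsilon^2a_{ir}}\ln\frac6\delta,\qquad\text{where } a_{ir}=\frac{w_i^2w_r}{w_i+w_r}. \tag{1}$$

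The score is used for ranking, so only the relative weights matter. Condition (1) multiplies the statistical cost $\epsilon^{-2}$ by the waiting time for a user who visits $i$ and then $r$. We show that the two costs can be added instead, and that relaying through other tags shortens the wait.

### Results of the paper

Let $w_n$ be the smallest weight. Let $\eta_n(p)$ be the probability that a user with preference $p$ visits item $n$ and later some other item of the cluster. Define

$$\Gamma=\min_{0\le\tau\le m}\Big[\epsilon^2w_n\sum_{j\le\tau}p_j+\sum_{\tau<j\le m}\eta_n(p_j)\Big]. \tag{2}$$

As in the analysis of [1], users arrive one at a time and $\epsilon\le1/5$.

1. Our protocol RELAY gives all tags all relative weights to accuracy $\epsilon$, except with probability $8n^3e^{-c\Gamma}$ (Theorem 1). No protocol that communicates only through the tags of the cluster can guarantee failure probability below $\frac14e^{-14\Gamma}$. This holds even if it knows $w_n$ within a factor 4 and all other parameters exactly (Theorem 2).

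2. For $w_s=s^{-\beta}$ with fixed $\beta\ge0$, $p_j=1$ and $\delta\le1/(4n)$, the optimal number of users is $\Theta((\epsilon^{-2}n^\beta+n^{2\beta-1})\ln(1/\delta))$. Condition (1), applied to all pairs, requires order $\epsilon^{-2}n^{2\beta}\ln(1/\delta)$. The smaller number also suffices for the original scores $f(w_i)$ (Corollaries 1 and 2). At $\beta=1$, the exponent fitted to Netflix data in [1], we gain a factor of order $n$ and match a centralized observer.

3. For a single pair $(i,r)$ we replace (1) by an additive condition. We also identify an explicit rate $\kappa_{ir}$ at which information can travel from $i$ to $r$ (Theorems 3 and 4). Readers with clocks attain this rate up to a factor $O(D\log n)$ at constant failure probability, where $D-1$ is the largest expected session length.

Two difficulties arise. First, a relayed count is out of date by an unknown amount, so it must be rescaled at every hop. We show that the resulting errors do not grow with the number of hops. Second, the transfers made in one session are dependent, and they favor the direction from popular items to unpopular ones. We show that the single probability $\eta_n$ still controls dissemination.

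### Related work

We know of no earlier improvement of (1) in this model. The lower bound in [1, Theorem 2] concerns one local counter and does not address communication. Stigmergy on RFID tags appears in [10]. Eichinger et al. [6] use device-to-device gossip for pervasive recommendation and evaluate a prototype.

Forwarding the newest version of a record is the epidemic technique of Demers et al. [5]. Its delay is studied in work on the age of gossip [11, 13]. Logarithmic spreading times are known for uniform contacts [4, 8], and reachability in a temporal block model is analyzed in [3]. These analyses concern pairwise contacts, whereas our contacts are ordered, weighted subsets.

Our rescaling resembles Römer's hop-by-hop conversion of time stamps [12], with random visit counters in place of hardware clocks. Its telescoping error is analogous to that of the product-limit estimator [9]. Sample splitting, two-point lower bounds and Schur's test with power weights are standard tools.

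## 2 Models, terminology and notation

We consider one cluster $[n]=\{1,\dots,n\}$, with $n\ge2$ and weights $1\ge w_1\ge\dots\ge w_n>0$. Users $1,\dots,m$ have arbitrary fixed preferences $p_j\in[0,1]$. Our algorithms know neither these numbers nor the order of the weights. We write

$$w(A)=\sum_{s\in A}w_s,\qquad P_1=\sum_{j\le m}p_j,\qquad P_2=\sum_{j\le m}p_j^2,\qquad D=1+w([n])\max_jp_j.$$

**i) Item selection.** User $j$ selects each item $s$ independently with probability $p_jw_s$. Sessions are independent and do not overlap.

**ii) Order of visit.** The next item is drawn among the selected, unvisited items with probability proportional to its weight. This is the weighted visit model of [1], with the probabilities normalized to sum to one. Equivalently, each item $s$ receives an independent exponential *key* of rate $w_s$, and selected items are visited by increasing key. Thus user $j$ visits $i$ and later $r$ with probability $p_j^2a_{ir}$. Note that $a_{ir}\le w_i\min(w_i,w_r)$, and that $a_{ir}$ increases in both weights.

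**iii) Protocols.** At each visit, the reader and the tag update their states as a possibly randomized function of those two states. A reader starts with no information about earlier sessions and cannot foresee its own visits. Only tags of the cluster are used. The output of a tag depends on its state after session $m$. Our lower bounds allow unlimited memory, and readers that know their index and all the $p_j$.

A *chain* from $i$ to $r$ consists of items $i=s_0,\dots,s_\ell=r$ and users $j_1<\dots<j_\ell$ such that $j_h$ visits $s_{h-1}$ before $s_h$. If such a chain exists, or if $r=i$, we say that $r$ is *reached* from $i$.

For $k\ge2$, let $\eta_k(p)$ be the probability that a user of preference $p$ visits $k$ and later some item of $[k-1]$. If $M$ is the largest key of a selected item of $[k-1]$, or $0$ if there is none, then

$$\eta_k(p)=pw_k\,\mathbf E[1-e^{-w_kM}]. \tag{3}$$

An estimate $\hat x$ of $x>0$ is *$\epsilon$-accurate* if $e^{-\epsilon}x\le\hat x\le e^\epsilon x$. Throughout, $0<\epsilon\le1/5$ and $0<\delta<1$. The letters $c,C$ denote positive universal constants, which we do not optimize.

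## 3 Recommendation algorithms

As in [1], a reader at tag $r$ recommends the unvisited items with the highest scores. Our score for item $i$ is an estimate $R_{ri}$ of $w_i/w_r$.

**RELAY.** Tag $s$ holds a counter $F_s$, initially 1. For each item $i$ it also holds a record $(g_{si},R_{si})$, initially $(0,1)$, where $g_{si}$ is a version number. Each reader tosses a fair coin at the start of its session to choose one of two roles.

```
Counting user, at tag s:
    F[s] = F[s] + 1

Courier (starts with (g[i], x[i]) = (0, 1) for all i), at tag s:
    g[s,s] = g[s,s] + 1
    for each item i:
        if g[i] > g[s,i]:       (g[s,i], R[s,i]) = (g[i], x[i] / F[s])
        else if g[i] < g[s,i]:  (g[i], x[i]) = (g[s,i], R[s,i] * F[s])
```

The value $x_i$ is the courier's estimate of the current $F_i$. While a record rests at tag $s$, the growth of $F_s$ stands in for the unseen growth of $F_i$. Given the coins, the route of a record is independent of the counters.

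Each tag stores $2n+1$ numbers, a courier carries $2n$, and a visit takes $O(n)$ operations. We analyze exact arithmetic. A tag accepts each version at most once, so a record makes fewer than $n$ hops. Rounding to $O(\log(n/\epsilon))$ significant bits therefore adds at most $\epsilon$ to the error.

For single pairs we use two simpler protocols. In both, counters start at 0 and every visitor increments them.

**DIRECT.** The reader remembers the counters of the items it has visited, as in [1]. On reaching $r$ after $i$, it sets $R_{ri}=F_i/F_r$.

**STAMP.** Readers have clocks, and each session has one time stamp. A visit to $i$ creates the record (stamp, $F_i$). At every visit, reader and tag both keep the newer of their two records for each item. Tag $r$ also logs (stamp, $F_r$) at its first visit and whenever $\lfloor(4/\epsilon)\ln F_r\rfloor$ changes. This log has $O(\epsilon^{-1}\log(2m))$ entries and gives every past value of $F_r$ within a factor $e^{\epsilon/4}$. The estimate $R_{ri}$ is the count in the record of $i$, divided by the value of $F_r$ that the log gives for the same stamp.

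## 4 Prediction

### 4.1 Analysis

**Theorem 1** *For all weights and preferences, with probability at least $1-8n^3e^{-c\Gamma}$, the estimate $R_{ri}$ of RELAY after $m$ users is $\epsilon$-accurate for $w_i/w_r$, simultaneously for all $i$ and $r$.*

Every user contributes at least $\epsilon^2p_j^2a_{n1}$ to (2), so $\Gamma\ge\epsilon^2a_{n1}P_2$. Up to a constant, the exponent is therefore never worse than the one that (1) gives for all pairs.

**Proof of Theorem 1.** We need three lemmas. The first bounds the time that records take to spread.

**Lemma 1** *Let $k\ge2$, let $o\in[k]$, and let $J$ be an interval of users. Chains in $J$ reach all of $[k]$ from $o$, except with probability at most $k^2\exp(-\frac1{12}\sum_{j\in J}\eta_k(p_j))$. If only couriers may be used, the same holds with 24 in place of 12.*

*Proof* Consider a user of preference $p$ and a set $I\subseteq[k]$. Let $T_I$ be the smallest key of a selected item of $I$, or $\infty$ if there is none. By independence and then concavity,

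$$\mathbf P[T_I\le t]\ge1-e^{-pw(I)(1-e^{-w_kt})}\ge(1-e^{-pw(I)})(1-e^{-w_kt}). \tag{4}$$

Let $I$ now be the set of items of $[k]$ reached before this user, and suppose that $U=[k]\setminus I$ is nonempty. Put $x=|I|$, $y=|U|$, $z=\min(x,y)$ and $q=pw_k$. We use the potential $\Phi=y/x$. If the user reaches $\Delta$ new items of $[k]$, the new potential $\Phi'$ satisfies

$$1-\frac{\Phi'}{\Phi}\ge\max\Big(\frac\Delta y,\frac\Delta{x+\Delta}\Big)\ge\frac{\min(\Delta,z)}{2z}.$$

Let $T$ be an independent exponential variable of rate $w_k$. Let $Z_A$ count the selected items of $A$ whose key exceeds $T$. For each $s\le k$,

$$\mathbf E Z_{\{s\}}=\frac{pw_sw_k}{w_s+w_k}\in[q/2,q]. \tag{5}$$

The variable $\Delta$ counts the selected items of $U$ whose key exceeds $T_I$, and $T_I$ is independent of those items. By (4), $T_I$ is stochastically at most a variable that equals $T$ with probability $\theta=1-e^{-xq}$ and is infinite otherwise. Hence

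$$d:=\mathbf E[1-\Phi'/\Phi]\ge\frac\theta{2z}\,\mathbf E\min(Z_U,z).$$

The last expectation is at least $\mathbf P[Z_U\ge1]$. It is also at least $zq/2$, by (5) applied to any $z$ items of $U$.

If $xq\ge1$, then $\theta\ge1/2$ and $d\ge q/8\ge\eta_k(p)/8$. Otherwise $\theta\ge xq/2$, which gives both $d\ge q\mathbf P[Z_U\ge1]/4$ and $d\ge xq^2/8$. In that case

$$\eta_k(p)=q\,\mathbf P[Z_{[k-1]}\ge1]\le q\,\mathbf P[Z_U\ge1]+xq^2\le12d.$$

So user $j$ multiplies the expected potential by at most $1-\eta_k(p_j)/12$. Initially $\Phi=k-1$, and $\Phi\ge1/(k-1)$ until all of $[k]$ is reached. Markov's inequality gives the claim. Restricting to couriers halves $d$. ∎

The next lemma is a standard time-uniform Chernoff bound (see [7]).

**Lemma 2** *Let $Y_j$ be the partial sums of independent Bernoulli variables, let $\mu_j=\mathbf EY_j$, and let $0<\gamma<1$. Then*

$$\mathbf P[\exists j\ge\tau:|Y_j-\mu_j|>\gamma\mu_j]\le2e^{-\gamma^2\mu_\tau/3}.$$

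*Proof* For $\lambda=\ln(1\pm\gamma)$, the process $\exp(\lambda Y_j-(e^\lambda-1)\mu_j)$ is a nonnegative supermartingale starting at 1. A deviation of the corresponding sign at a time $j\ge\tau$ makes it at least $\exp(\mu_j[(1\pm\gamma)\ln(1\pm\gamma)\mp\gamma])\ge e^{\gamma^2\mu_\tau/3}$. Apply the maximal inequality. ∎

Now condition on all coins and all courier sessions. Put $\tilde p_j=p_j$ for counting users and $\tilde p_j=0$ for couriers, and let $S_j=\sum_{t\le j}\tilde p_t$. After session $j$, the counter of $s$ is $F_s(j)=1+Y_s(j)$, where $Y_s(j)=\sum_{t\le j}X_{st}$. The $X_{st}$ are independent Bernoulli variables of means $\tilde p_tw_s$.

**Lemma 3** *Fix items $s_0,\dots,s_\ell$ and users $\tau<j_1<\dots<j_\ell$, with $\ell\ge1$. Put $\mu=w_nS_\tau$ and $\gamma=\epsilon/30$. Except with probability at most $6ne^{-\gamma^2\mu/12}$, the product*

$$R=\prod_{h=1}^\ell\frac{F_{s_{h-1}}(j_h)}{F_{s_h}(j_h)} \tag{6}$$

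*is $\epsilon$-accurate for $w_{s_0}/w_{s_\ell}$.*

*Proof* We may assume that $u:=\gamma^2\mu/12\ge1$. For $j\ge\tau$ put $\gamma_j=\gamma(S_\tau/S_j)^{1/4}$.

For each item and each integer $b\ge0$, apply Lemma 2 with deviation $\gamma2^{-b-1}$. Start from the first $j\ge\tau$ with $S_j\ge16^bS_\tau$, if there is one. The failure probabilities sum to at most $2n\sum_be^{-4^bu}\le4ne^{-u}$. Outside these failures, $|Y_s(j)-w_sS_j|\le\gamma_jw_sS_j$ for all $s$ and all $j\ge\tau$. Since $\gamma_jw_sS_j\ge\gamma\mu\ge1$, we then have

$$Y_s(j),\ F_s(j)\in[(1-2\gamma_j)w_sS_j,\ (1+2\gamma_j)w_sS_j]. \tag{7}$$

Write $s(j)=s_h$ for $j_h<j\le j_{h+1}$. All sums below range over $j_1<j\le j_\ell$. Regrouping (6) gives

$$\ln R=\ln F_{s_0}(j_1)-\ln F_{s_\ell}(j_\ell)+L,\qquad L=\sum_j\ln\frac{F_{s(j)}(j)}{F_{s(j)}(j-1)}.$$

The $j$th term of $L$ vanishes if $X_{s(j),j}=0$. Otherwise it lies between $1/F_{s(j)}(j)$ and $1/Y_{s(j)}(j)$. Define

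$$\xi_j=\frac{X_{s(j),j}}{w_{s(j)}S_j},\qquad L^*=\sum_j\xi_j,\qquad K=\sum_j\xi_j(S_\tau/S_j)^{1/4}.$$

Then (7) implies $|L-L^*|\le4\gamma K$.

The $\xi_j$ are independent and lie in $[0,1/\mu]$. Their means $\tilde p_j/S_j$ do not depend on which tag holds the record. Since $\tilde p_j/S_j\le\ln(S_j/S_{j-1})\le\tilde p_j/S_{j-1}$ and $\tilde p_j\le1$, telescoping gives

$$|\mathbf EL^*-\ln(S_{j_\ell}/S_{j_1})|\le1/S_\tau\le\gamma.$$

Comparison with integrals gives $\mathbf EK\le S_\tau^{1/4}\int_{S_\tau}^\infty v^{-5/4}dv=4$. It also bounds the variances of $L^*$ and $K$ by $w_n^{-1}\int_{S_\tau}^\infty v^{-2}dv=1/\mu$.

By Bernstein's inequality, a one-sided deviation of size $t\le1$ in either sum has probability at most $e^{-t^2\mu/3}$. Thus $|L^*-\mathbf EL^*|\le\gamma$ and $K\le5$, except with probability $3e^{-u}$. In that case $|L-\ln(S_{j_\ell}/S_{j_1})|\le22\gamma$.

Finally, (7) places $\ln F_{s_0}(j_1)$ within $4\gamma$ of $\ln(w_{s_0}S_{j_1})$, and $\ln F_{s_\ell}(j_\ell)$ within $4\gamma$ of $\ln(w_{s_\ell}S_{j_\ell})$. The terms in $S$ cancel, and the total error is at most $30\gamma=\epsilon$. The failure probability is at most $(4n+3)e^{-u}\le6ne^{-u}$. ∎

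We can now finish the proof of the theorem. Assume $\Gamma\ge4$, since otherwise the claim is trivial for small $c$. Let $\tau$ be the first index with $\epsilon^2w_n\sum_{j\le\tau}p_j\ge\Gamma/4$. It exists by (2). This sum is at most $\Gamma/4+1\le\Gamma/2$, so (2) gives $\sum_{j>\tau}\eta_n(p_j)\ge\Gamma/2$.

By Lemma 1, courier chains in $(\tau,m]$ join all ordered pairs, except with probability $n^3e^{-\Gamma/48}$. By Chernoff's bound for the coins, $S_\tau\ge\frac14\sum_{j\le\tau}p_j$, except with probability $e^{-\Gamma/64}$. Fix coins and courier sessions for which both events hold. Then $\epsilon^2\mu\ge\Gamma/16$.

At a courier's visit, both sides retain the larger version number. Hence, for $i\ne r$, the final record for $i$ at $r$ has a version created after session $\tau$. Tracing this record back to its creation gives a chain from $i$ to $r$ with $j_1>\tau$, and $R_{ri}$ is the product (6) along it. The chain is determined by the version numbers, so it is fixed under our conditioning. Lemma 3 and a union bound over pairs add at most $6n^3e^{-c\Gamma}$ to the failure probability. Since $R_{rr}=1$ always, Theorem 1 follows. ∎

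**The original scores.** The common factor $P_2$ in $f(w_i)$ does not affect recommendations, but one more counter recovers it. Fix $r$ and a nonempty set $H\subseteq[n]\setminus\{r\}$. Every visitor of $r$ adds to a counter $N$, initially 0, the number of items of $H$ that she has already visited. Put

$$\hat f_i=\frac{R_{ri}^2\,N}{\sum_{s\in H}R_{rs}^2/(1+R_{rs})},\qquad D_H=1+w(H)\max_jp_j.$$

For $H=\{i\}$, this has the form of the estimator of [1].

**Corollary 1** *All the $\hat f_i$ at tag $r$ are $5\epsilon$-accurate for $f(w_i)$, except with probability at most*

$$8n^3e^{-c\Gamma}+2\exp\Big(-\frac{c\,\epsilon^2P_2}{D_H}\sum_{s\in H}a_{sr}\Big).$$

*Proof* We have $\mathbf EN=P_2\sum_{s\in H}a_{sr}$. Substituting $\mathbf EN$ and the true ratios into $\hat f_i$ gives exactly $f(w_i)$. On the event of Theorem 1, the ratios contribute logarithmic error at most $2\epsilon$ to the numerator and at most $2\epsilon$ to the denominator. It remains to control $N$.

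Let $V$ be one user's contribution to $N$, and put $h=1/D_H$. Let $N_s$ count her selected items in $H\setminus\{s\}$. This count is independent of the event that she visits $s$ before $r$, and $V\le1+N_s$. Also, $\mathbf Ee^{2hN_s}\le\exp((e^{2h}-1)/h)\le e^7$. Using $v\le e^{hv}/h$, we get

$$\mathbf E[V^2e^{hV}]\le\sum_{s\in H}\mathbf P[s\text{ before }r]\ \mathbf E[(1+N_s)e^{h(1+N_s)}]\le e^9D_H\,\mathbf EV.$$

Taylor's formula and independence give $\mathbf Ee^{\lambda(N-\mathbf EN)}\le\exp(e^9\lambda^2D_H\mathbf EN)$ for $|\lambda|\le h$. Taking $\lambda=\pm\epsilon/(4e^9D_H)$ yields $\mathbf P[|N-\mathbf EN|>\epsilon\mathbf EN/2]\le2e^{-c\epsilon^2\mathbf EN/D_H}$. ∎

### 4.2 Convergence

The two terms of (2) are both necessary. Item $n$ must first collect enough visits, and afterwards some user must carry the result away.

**Theorem 2** *Fix weights $w$, preferences, and any protocol as in Section 2. One can replace $w_n$ by a value $v\in[w_n/4,w_n]$ so that the estimate of $v/w_1$ at tag 1 fails to be $\epsilon$-accurate with probability at least $\frac14e^{-14\Gamma}$. Here $\Gamma$ is computed from $w$.*

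By (3) and concavity, such a replacement changes $\Gamma$ by a factor of at most 16. The exponents in Theorems 1 and 2 therefore agree up to a constant on this whole family of instances.

*Proof* Consider $v'=w_n/2$ and $v''=e^{-3\epsilon}v'\ge w_n/4$. No output is $\epsilon$-accurate for both. Let $\tau$ attain the minimum in (2).

The two laws of session $j$ differ only in the selection of item $n$ and, if it is selected, in its key. Put $q'=p_jv'\le1/2$ and $q''=p_jv''$. For $p_j>0$, the Kullback–Leibler divergence of the second law from the first is at most

$$\frac{(q'-q'')^2}{q'(1-q')}+q''(e^{3\epsilon}-1-3\epsilon)\le27\epsilon^2q'\le14\epsilon^2p_jw_n.$$

For $p_j=0$ it vanishes. The first $\tau$ sessions thus have divergence at most $Q=14\epsilon^2w_n\sum_{j\le\tau}p_j$. The Bretagnolle–Huber inequality [2] states that, for any test between two laws of divergence at most $Q$, the two error probabilities sum to at least $\frac12e^{-Q}$.

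Couple the later sessions as follows. All other items behave identically in the two instances. Whenever $n$ is selected under $v''$, it is also selected under $v'$, with a smaller key. Let $\mathcal E$ be the event that, under $v'$, no user after $\tau$ visits $n$ and then another item. On $\mathcal E$ the same is true under $v''$. By (3),

$$\mathbf P[\mathcal E]\ge\prod_{j>\tau}\big(1-\eta_n(p_j)/2\big)\ge\exp\Big(-\sum_{j>\tau}\eta_n(p_j)\Big).$$

Condition on the protocol's coins and on coupled later sessions in $\mathcal E$. Visits to $n$ after session $\tau$ then affect no other tag. So the output of tag 1 is the same function of the first $\tau$ sessions in both instances, and those sessions are independent of the conditioning. The two failure probabilities therefore sum to at least $\frac12e^{-Q}\mathbf P[\mathcal E]\ge\frac12e^{-14\Gamma}$. ∎

The following estimate makes these bounds explicit.

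**Lemma 4** *For every nonempty $A\subseteq[k-1]$,*

$$\frac{|A|\,p^2w_k^2}{2(1+pw(A))}\le\eta_k(p)\le pw_k\min(1,kpw_k).$$

*Proof* Condition on $k$ being selected. Let $B_s$ indicate that $s$ is selected and follows $k$. Its mean is given by (5), and the upper bound follows by a union bound. Let $N_s$ count the selected items of $A\setminus\{s\}$. Then $\max_{s\in A}B_s\ge\sum_{s\in A}B_s/(1+N_s)$, and $N_s$ is independent of $B_s$. Jensen's inequality gives the lower bound. ∎

**Corollary 2** *Let $p_j=p>0$ for all $j$, and let $\delta\le1/(4n)$. Suppose that all ratios must be $\epsilon$-accurate at all tags with probability $1-\delta$, whenever $w_n$ is replaced by a value in $[w_n/4,w_n]$. The optimal number of users is*

$$\Theta\Big(\Big(\frac1{\epsilon^2pw_n}+\frac1{\eta_n(p)}\Big)\ln\frac1\delta\Big),$$

*and RELAY attains it. For $p=1$ and $w_s=s^{-\beta}$ with $\beta\ge0$, this is $\Theta_\beta((\epsilon^{-2}n^\beta+n^{2\beta-1})\ln(1/\delta))$. In that case, the same order of users suffices for all tags to estimate all the scores $f(w_i)$.*

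*Proof* Here $\Gamma=m\min(\epsilon^2pw_n,\eta_n(p))$. Both $\ln(8n^3/\delta)$ and $\ln(1/(4\delta))$ are $\Theta(\ln(1/\delta))$, so Theorems 1 and 2 give the first claim.

For Zipf weights, Lemma 4 with $A=\{\lfloor n/2\rfloor,\dots,n-1\}$ gives $\eta_n(1)=\Theta_\beta(\min(n^{-\beta},n^{1-2\beta}))$.

For the scores, use Corollary 1 with accuracy $\epsilon/5$ and $H=[n]\setminus\{r\}$. Since $a_{sr}\ge w_sw_n/2$, we have $\sum_{s\in H}a_{sr}/D_H\ge w_nw(H)/(2+2w(H))=\Omega_\beta(w_n)$. A union bound over $r$ finishes the proof. ∎

An observer who sees every session needs $\Theta(\epsilon^{-2}n^\beta\ln(1/\delta))$ users in the Zipf case. This follows from Lemma 2 and from the proof of Theorem 2 with $\tau=m$. For fixed $\epsilon$, decentralization therefore costs a constant factor when $\beta\le1$, and a factor of order $n^{\beta-1}$ when $\beta>1$.

A sharper analysis of the estimator of [1] could not give these rates. Its estimate for item $n$ at tag 1 is zero until some user visits $n$ before 1, and each user does so with probability at most $n^{-2\beta}$.

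## 5 Prediction for a single pair

A pair of popular items need not wait for the least popular one. For $i\ne r$, define

$$\alpha_i=\max_{k\ge i}kw_k^2,\qquad\kappa_{ir}=\min\big\{\alpha_i,\ \max\big(\alpha_r,\ w_r\,w([r])\big)\big\}.$$

The first term of $\kappa_{ir}$ measures how fast information leaves $i$. The second measures how fast it arrives at $r$.

**Theorem 3** *Let $i\ne r$ and $\tau<m$, and suppose that $\min(w_i,w_r)\sum_{j\le\tau}p_j\ge48\epsilon^{-2}\ln(8/\delta)$. After $m$ users, $R_{ri}$ is $\epsilon$-accurate with probability at least $1-\delta$ in each of the following cases:*

*(a) the protocol is DIRECT and $a_{ir}\sum_{\tau<j\le m}p_j^2\ge\ln(2/\delta)$;*

*(b) the protocol is STAMP and $\kappa_{ir}\sum_{\tau<j\le m}p_j^2\ge CD\ln(2n/\delta)$.*

Up to the constant, (1) implies the hypotheses of (a). To see this, split $P_2$ into two nearly equal parts, and use $p_j^2\le p_j$ and $a_{ir}\le\min(w_i,w_r)$.

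*Proof* By Lemma 2, except with probability $\delta/2$, both $F_i$ and $F_r$ stay within a factor $1\pm\epsilon/4$ of their means from session $\tau$ on. Their means have ratio $w_i/w_r$ at all such times. Every estimate based on a count read at $i$ after session $\tau$ then has error at most $\ln\frac{1+\epsilon/4}{1-\epsilon/4}+\epsilon/4\le\epsilon$. It remains to show that such a count reaches $r$, except with probability $\delta/2$.

In case (a), the failure probability is $\prod_{j>\tau}(1-p_j^2a_{ir})\le\delta/2$.

In case (b), write $\kappa=\kappa_{ir}$. Since $\kappa\le w([n])$, each term $\kappa p_j^2/D$ is at most 1. For large $C$, we can therefore split $(\tau,m]$ into three intervals, each with $\sum\kappa p_j^2/D\ge(C/4)\ln(2n/\delta)$.

By Lemma 4, any $k\ge2$ with $kw_k^2\ge\kappa$ satisfies $\eta_k(p_j)\ge\kappa p_j^2/(4D)$. If $\kappa\le\alpha_r$, there is such a $k\ge\max(i,r)$, and Lemma 1 finishes the proof. Otherwise $\kappa\le w_rW$, where $W=w([r])$, and we use the three intervals in turn.

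*First interval.* If $i>1$, choose $k\ge i$ with $kw_k^2\ge\kappa$. By Lemma 1, item 1 is reached from $i$, except with probability $\delta/6$.

*Second interval.* Let $I\ni1$ be the reached part of $[r]$, and let $U=[r]\setminus I$. Put $x=w(I)$, $y=w(U)$ and $\Phi=y/x$, so that initially $\Phi\le n$. Suppose that $U$ is nonempty. Let $B_s$ indicate that the next user, of preference $p$, visits $s\in U$ after some item of $I$. By (4) and (5) with $k=r$,

$$\mathbf EB_s\ge\tfrac12pw_r(1-e^{-px}). \tag{8}$$

Let $d$ be the expected relative decrease of $\Phi$. If $px\ge1$, then

$$d\ge\sum_{s\in U}\frac{w_s}y\,\mathbf EB_s\ge\frac{pw_r}4\ge\frac{\kappa p^2}{4D}.$$

Suppose instead that $px<1$. Adding $s$ alone to $I$ decreases $\Phi$ by the fraction $w_sW/(y(x+w_s))$. This is at least $w_sW/(2xy)$, because $w_s\le w_1\le x$. The actual decrease is at least the average of these fractions over the items with $B_s=1$. Let $N_s$ count the selected items of $U\setminus\{s\}$. Independence, Jensen's inequality and (8) give

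$$d\ge\sum_{s\in U}\frac{w_sW}{2xy}\,\mathbf E\Big[\frac{B_s}{1+N_s}\Big]\ge\frac W{2x}\cdot\frac{p^2w_rx}{4D}\ge\frac{\kappa p^2}{8D}.$$

By Markov's inequality, the interval ends with $\Phi\le1$, that is, with $x\ge W/2$, except with probability $\delta/6$.

*Third interval.* While $r$ is unreached, (8) shows that each user reaches it with probability at least $\frac12pw_r(1-e^{-pW/2})\ge\kappa p^2/(4D)$. The failure probability is again at most $\delta/6$. ∎

**Theorem 4** *Let $i\ne r$ and $\delta\le1/8$. Suppose that a protocol as in Section 2 gives an $\epsilon$-accurate estimate of $w_i'/w_r'$ at tag $r$ with probability at least $1-\delta$, for every $w'$ with $w/4\le w'\le w$ coordinatewise. Then*

$$\epsilon^2\min(w_i,w_r)P_1\ge\tfrac1{14}\ln\tfrac1{4\delta}\qquad\text{and}\qquad\kappa_{ir}P_2\ge\tfrac1{30}.$$

For equal preferences and constant $\delta$, STAMP thus uses at most $O(D\log n)$ times the optimal number of users, for every weight vector and every pair.

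*Proof* For the first inequality, repeat the proof of Theorem 2 with $\tau=m$, perturbing the lighter of $i$ and $r$.

For the second, let $\pi$ be the probability that a chain from $i$ to $r$ exists. We claim that

$$\pi\le e^{9\kappa_{ir}P_2}-1. \tag{9}$$

By a union bound over users, a chain with a given item sequence $s_0,\dots,s_\ell$ exists with probability at most $(P_2^\ell/\ell!)\prod_ha_{s_{h-1}s_h}$. To sum these products, we use the following inequality. If $0\le b_s\le\sqrt{\alpha/s}$ for all $s$, then for $x>0$,

$$\sum_s\min(x,b_s)\,b_s^{3/2}\le\int_0^\infty\min\big(x,\sqrt{\alpha/t}\big)(\alpha/t)^{3/4}\,dt=8\alpha\sqrt x. \tag{10}$$

*Leaving $i$.* Cut the chain at its first item that equals $r$ or has index below $i$. Put $\phi(r)=1$, and $\phi(s)=\min(1,w_s/w_i)^{3/2}$ for $s\ne r$. Then $\phi=1$ at both ends of the cut chain. For $u\ge i$ with $u\ne r$, apply (10) with $b_s=\min(w_s,w_i)$, $\alpha=\alpha_i$ and $x=w_u$. Together with $a_{ur}\le w_u^2$, it gives

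$$\sum_{s\ne u}a_{us}\phi(s)\le8\alpha_i\phi(u)+w_u^2\le9\alpha_i\phi(u).$$

By induction, the products over all cut sequences of length $\ell$ sum to at most $(9\alpha_i)^\ell$. Hence $\pi\le e^{9\alpha_iP_2}-1$. If $i>r$, then $\kappa_{ir}=\alpha_i$ and (9) follows.

*Arriving at $r$.* If $i<r$, keep the part of the chain that starts at its last item of index below $r$. Put $\psi(s)=\min(1,w_s/w_r)^{1/2}$, which equals 1 at both ends of this part. For $u\ge r$, use (10) with $\alpha=\alpha_r$ for the terms $s\ge r$, and $a_{su}\le w_sw_u$ for the others. This gives

$$\sum_{s\ne u}a_{su}\psi(s)\le8\alpha_r\psi(u)+w_u\,w([r])\le9\max\big(\alpha_r,\,w_r\,w([r])\big)\,\psi(u).$$

The same induction, run backwards, completes the proof of (9). All the $a_{us}$ are monotone in the weights, so the same bound holds when $w_i$ is halved.

Now compare the instance $w$ with the one in which $w_i$ is halved. Consider also the run in which all visits to $i$ are deleted. Its law is the same in both instances. By induction over visits, a tag not reached from $i$ has the same state as in the deleted run. So the output of $r$ in the deleted run is $\epsilon$-accurate for each instance with probability at least $1-\delta-(e^{9\kappa_{ir}P_2}-1)$.

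These two events are disjoint, since $2\epsilon<\ln2$. Therefore $e^{9\kappa_{ir}P_2}\ge3/2-\delta\ge11/8$, which gives $\kappa_{ir}P_2\ge1/30$. ∎

## 6 Discussion

When every tag must learn every relative weight with high probability, the optimal convergence time has two parts. One is the time needed to count visits to the least popular item. The other is the time until a user leaves that item for another one. RELAY attains their sum up to a constant, without clocks or knowledge of the parameters.

The results are theoretical. Our constants are large, and we have not tested the protocols on data. The lower bounds do not cover relaying through other clusters, or readers that retain information between sessions. For a single pair, a gap of $O(D\log n)$ remains, and we do not know whether the rate $\kappa_{ir}$ can be approached without clocks.
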